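# Tournament Estimation of Markov Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional likelihood estimation of a Markov network requires summing over all joint labelings. Max-margin estimation requires only maximizing over them, but it is not consistent when the labels are noisy. We show that maximization alone suffices for consistent, sample-efficient learning. For any log-linear model whose best labeling can be computed with a prefix of the labels held fixed, we define a *tournament loss* that takes linearly many such computations per example. When the data come from the model, it yields a polynomial-time algorithm whose MAP predictor is within $\epsilon$ of the Bayes-optimal 0/1 error after $\tilde O(n/\epsilon^2)$ examples, where $n$ is the number of parameters. This sample size is optimal up to a logarithmic factor. It has no explicit dependence on the size or topology of the network, and depends only logarithmically on the strength of the potentials. The result applies to binary associative networks of arbitrary topology. A second algorithm handles kernels and misspecified models. The tournament loss depends on the current parameters, and we show that some such departure from convex estimation is necessary: a calibrated convex loss, computed deterministically from maximization queries, needs nearly exponentially many of them.

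**Keywords:** Markov networks, structured classification, MAP inference, consistency, conditional random fields

## 1. Introduction

In binary classification, the choice between logistic regression and a support vector machine has little effect on computational cost. With many interdependent labels, the two approaches separate. A conditional random field (Lafferty et al., 2001) is trained by summing over an exponentially large output space. A max-margin Markov network (Taskar et al., n.d.) is trained by maximizing over that space, the same operation that is used for prediction.

Taskar et al. singled out *associative Markov networks* (AMNs) as a class where this difference matters. With binary labels, MAP inference in an AMN takes polynomial time on any graph. Approximating the partition function is at least as hard as approximately counting independent sets in bipartite graphs (Goldberg and Jerrum, 2007). That problem has a subexponential algorithm (Liu and Yin, 2026), but no polynomial one is known.

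Avoiding the partition function has had a statistical cost. The structured hinge loss can converge to the wrong predictor (Liu, 2007; Nowak et al., 2022). Pseudolikelihood is consistent, but it compares each labeling only with its neighbors, and its guarantees deteriorate exponentially as the potentials grow. This leaves a basic question. Suppose that the data come from a conditional random field with tractable MAP inference, so that the Bayes-optimal predictor for 0/1 loss is easy to evaluate. Is that predictor also easy to learn?

We show that it is, provided that inference remains tractable when some labels are clamped. The current parameters arrange all outputs in a knockout tournament, any small part of which can be reconstructed by MAP inference. We fit the likelihood of the observed output within the two groups of contestants to which it belongs. The groups are determined before the output is seen, so the true parameters minimize the expected loss. The groups also overlap, so a fit that is accurate within groups is accurate for every likely output, however badly the current parameters rank it. The errors along the tournament add up to at most a universal constant times the error of the fit.

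We obtain two algorithms. The first is a gradient method that accepts kernels. Under misspecification, its error bound is within a constant factor of the usual bound for maximum likelihood. The second attains the optimal sample size up to a logarithmic factor, and remains polynomial when the weights are exponentially large. To our knowledge, these are the first polynomial-time methods that learn the Bayes-optimal predictor for all binary AMNs, or for any other log-linear model with tractable clamped inference, with no assumption on margin, mixing or entropy. We also prove that no deterministic convex formulation built from maximization has the same general guarantee.

Our guarantee is complete for 0/1 loss and for predicting a list of $k$ outputs. For other losses, including Hamming loss, it has an extra term: the probability outside the $k$ most likely outputs. We show that no method restricted to clamped MAP inference can remove such a term. We do not compute the maximum likelihood estimate itself.

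Sec. 2 sets up the problem. Sec. 3 defines the tournament loss, and Sec. 4 relates it to prediction error. Sec. 5 gives the algorithms and their generalization bounds, and Sec. 6 gives the lower bounds. We close with related work (Sec. 7) and a discussion (Sec. 8).

## 2. Structured classification

Each input $\mathbf x$ has a nonempty set of feasible outputs $\mathcal Y(\mathbf x)\subseteq\{1,\dots,K\}^L$, with $K\ge2$. We observe $m$ i.i.d. examples $(\mathbf x^{(i)},\mathbf y^{(i)})$ and write $P(\mathbf y\mid\mathbf x)$ for their conditional distribution. The distribution of $\mathbf x$ is arbitrary.

### 2.1 Log-linear models

Basis functions $\mathbf f(\mathbf x,\mathbf y)$ and weights $\mathbf w$ define

$$P_{\mathbf w}(\mathbf y\mid\mathbf x)\propto\exp\{\mathbf w^\top\mathbf f(\mathbf x,\mathbf y)\},\qquad h_{\mathbf w}(\mathbf x)=\arg\max_{\mathbf y\in\mathcal Y(\mathbf x)}\mathbf w^\top\mathbf f(\mathbf x,\mathbf y).$$

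The weights lie in a closed convex set $\mathcal W$. We assume $\|\mathbf f(\mathbf x,\mathbf y)-\mathbf f(\mathbf x,\mathbf y')\|\le R$ for all $\mathbf x,\mathbf y,\mathbf y'$. The model is *well-specified* if $P=P_{\mathbf w^*}$ for some $\mathbf w^*\in\mathcal W$.

For an integer $k\ge1$, define the *tail*

$$\tau_k(\mathbf x)=1-\max_{|S|\le k}P(S\mid\mathbf x).$$

The least error achievable by a list of $k$ outputs is $\mathbf E[\tau_k]$. In particular, $\mathbf E[\tau_1]$ is the Bayes error for 0/1 loss.

### 2.2 Inference

**Assumption 2.1 (Clamped MAP inference)** *A deterministic procedure takes $\mathbf w\in\mathcal W$, an input $\mathbf x$ and a prefix $u=(y_1,\dots,y_t)$ with $0\le t\le L$. It returns a highest-scoring feasible completion of $u$ together with its feature vector, or reports that none exists.*

We take $h_{\mathbf w}(\mathbf x)$ to be the answer for the empty prefix.

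In a binary AMN, the node potentials are arbitrary, and each larger clique gives a nonnegative reward when all its labels are 0 and another when all are 1. The set $\mathcal W$ keeps the weights of these rewards nonnegative. Clamping a label turns each such clique into a smaller one of the same kind, a node potential or a constant. Assumption 2.1 therefore holds in polynomial time for every topology (Taskar et al., n.d., Theorem 5.2).

The assumption also holds whenever a linear objective can be optimized over a family of 0/1 vectors, since large weights enforce the clamps. Examples include matchings in general graphs and common bases of two matroids.

## 3. Tournament estimation

A natural way to avoid the partition function is to normalize over the $k$ best outputs of the current model. If examples outside this list are discarded, a poor model may never receive a signal. If the observed output is added to the list, the list depends on the observation and the estimate is biased. We instead cover the whole output space by small groups that do not depend on the observation.

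### 3.1 Blocks and groups

Fix $\mathbf x$, $k$ and weights $\mathbf v\in\mathcal W$. We start from the tree that Lawler (1972) used to enumerate the best solutions of a discrete problem.

Each node is a prefix $u$, and it holds the best completion $\mathbf a$ of $u$ under $\mathbf v$. The root is the empty prefix. The children of $u$ are those prefixes

$$(a_1,\dots,a_{j-1},c),\qquad j>|u|,\quad c\ne a_j,$$

that have a feasible completion. Their completions partition the completions of $u$ other than $\mathbf a$. Hence every feasible output is held by exactly one node, and scores never increase going down the tree. The depth is at most $L$, and each node has at most $d=L(K-1)$ children.

**Definition 3.1 (Blocks)** *The block starting at a node $u$ consists of the outputs at the first $k$ nodes visited by best-first search from $u$, or of the whole subtree if it has fewer nodes. Ties are broken by a fixed rule. The* top block *$T_{\mathbf v}(\mathbf x)$ starts at the root. Each node that lies outside a block $A$, but whose parent lies in $A$, starts a* child block *of $A$.*

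The blocks partition $\mathcal Y(\mathbf x)$. Since scores do not increase down the tree, they have the following property.

> **(H)** A block that has a child block contains exactly $k$ outputs. Each of them scores at least as high under $\mathbf v$ as every output in its descendant blocks.

**Definition 3.2 (Groups)** *The group $G(A)$ of a block $A$ is the union of $A$ and its child blocks. Let $\mathcal G^0$ consist of the groups of blocks at even depth. Let $\mathcal G^1$ consist of the groups of blocks at odd depth, together with the top block itself. We write $\mathcal G_{\mathbf v}(\mathbf x)$ for the two families combined, with multiplicity.*

Both $\mathcal G^0$ and $\mathcal G^1$ are partitions of $\mathcal Y(\mathbf x)$, so every output lies in exactly two groups.

For example, let $k=1$, and suppose that the best reading of a handwritten word is "cat". Its group contains "cat" and, for each way of first departing from "cat", the best word that departs in that way. If "cot" is the best word beginning with "co", it belongs to this group. It also heads a second group, containing the other words that begin with "co".

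### 3.2 The tournament loss

**Definition 3.3** *The tournament loss of $\mathbf w$, with groups formed by $\mathbf v$, is*

$$\ell_{\mathbf v}(\mathbf w;\mathbf x,\mathbf y)=-\sum_{G\in\mathcal G_{\mathbf v}(\mathbf x):\ \mathbf y\in G}\log P_{\mathbf w}(\mathbf y\mid G,\mathbf x). \tag{1}$$

The partition function cancels from both terms. For fixed $\mathbf v$, the loss is convex in $\mathbf w$. Its gradient is the sum, over the two groups, of $\mathbf E_{P_{\mathbf w}(\cdot\mid G,\mathbf x)}[\mathbf f]-\mathbf f(\mathbf x,\mathbf y)$, and has norm at most $2R$.

**Lemma 3.4** *The two groups containing $\mathbf y$ can be listed with $O(k^2L^2K^2)$ inference calls. For $k=1$, at most $2LK$ calls suffice.*

**Proof:** Listing a block takes at most $1+(k-1)d$ calls. Start at the top block. If $\mathbf y$ is not in the current block, it extends the starting prefix of exactly one child block, and we move there. This visits at most $L+1$ blocks. We then list the children of the last two blocks, which are at most $2kd$ in number. The total is at most $(L+1+2kd)(1+(k-1)d)$ calls. ∎

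Until the end of Sec. 4, we fix $\mathbf x$ and omit it from the notation. We measure the fit within groups in two ways:

$$\mathcal E_{\mathbf v}(\mathbf w)=\sum_{G\in\mathcal G_{\mathbf v}}P(G)\,\mathrm{KL}\big(P(\cdot\mid G)\,\|\,P_{\mathbf w}(\cdot\mid G)\big),$$

$$\Delta_{\mathbf v}(\mathbf w)=\sum_{G\in\mathcal G_{\mathbf v}}P(G)\,\big\|P(\cdot\mid G)-P_{\mathbf w}(\cdot\mid G)\big\|_1 .$$

Groups of probability zero contribute nothing. We abbreviate $\Delta(\mathbf w)=\Delta_{\mathbf w}(\mathbf w)$.

**Lemma 3.5** *For every $P$, $\mathbf v$ and $\mathbf w$:*

*(a) $\mathbf E_{\mathbf y\sim P}[\ell_{\mathbf v}(\mathbf w;\mathbf y)]-\mathcal E_{\mathbf v}(\mathbf w)$ does not depend on $\mathbf w$;*

*(b) $\mathcal E_{\mathbf v}(\mathbf w)\le2\,\mathrm{KL}(P\,\|\,P_{\mathbf w})$;*

*(c) $\Delta_{\mathbf v}(\mathbf w)^2\le4\,\mathcal E_{\mathbf v}(\mathbf w)$.*

**Proof:** The difference in (a) is the sum of the entropies of $P(\cdot\mid G)$, weighted by $P(G)$. For (b), apply the chain rule for KL divergence to each of the two partitions. For (c), use $\sum_GP(G)=2$, the Cauchy–Schwarz inequality and Pinsker's inequality $\|p-q\|_1^2\le2\,\mathrm{KL}(p\|q)$. ∎

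In a well-specified model, $\mathbf w^*$ therefore minimizes the expected loss whichever weights form the groups.

## 4. Calibration

We now show that weights which fit their own groups give the right probabilities to every set of $k$ outputs, up to one common factor. The distribution $P$ is arbitrary in this section.

**Theorem 4.1** *Let $\mathbf w\in\mathcal W$, $q(\mathbf y)=\exp\{\mathbf w^\top\mathbf f(\mathbf y)\}$ and $c=P(T_{\mathbf w})/q(T_{\mathbf w})$. For every set $S$ of at most $k$ outputs,*

$$\sum_{\mathbf y\in S}\big|P(\mathbf y)-c\,q(\mathbf y)\big|\le2\,\Delta(\mathbf w). \tag{2}$$

**Proof:** A block $A$ lies in its own group $G(A)$ and in one other group, which we call $G^+(A)$. This is the group of its parent block, or $A$ itself if $A$ is the top block. Define

$$c(A)=\frac{P(G(A))}{q(G(A))},\qquad c^+(A)=\frac{P(G^+(A))}{q(G^+(A))},$$

$$e(A)=\sum_{\mathbf y\in A}|P(\mathbf y)-c(A)q(\mathbf y)|,\qquad e^+(A)=\sum_{\mathbf y\in A}|P(\mathbf y)-c^+(A)q(\mathbf y)|.$$

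For $\mathbf y\in G$ we have $P(G)P_{\mathbf w}(\mathbf y\mid G)=q(\mathbf y)P(G)/q(G)$. Hence

$$\Delta(\mathbf w)=\sum_A\,[e(A)+e^+(A)]. \tag{3}$$

The triangle inequality, applied to each $\mathbf y\in A$, gives

$$|c(A)-c^+(A)|\,q(A)\le e(A)+e^+(A). \tag{4}$$

Let $A_0,\dots,A_j$ be the blocks on the path from the top block to the block containing $\mathbf y$. Then $c^+(A_0)=c$ and $c^+(A_{i+1})=c(A_i)$. Telescoping gives

$$|P(\mathbf y)-c\,q(\mathbf y)|\le|P(\mathbf y)-c^+(A_j)q(\mathbf y)|+q(\mathbf y)\sum_{i<j}|c(A_i)-c^+(A_i)|.$$

Let $S_A$ be the part of $S$ that lies in blocks strictly below $A$. Summing over $\mathbf y\in S$,

$$\sum_{\mathbf y\in S}|P(\mathbf y)-c\,q(\mathbf y)|\le\sum_Ae^+(A)+\sum_A|c(A)-c^+(A)|\,q(S_A).$$

The blocks were formed by $\mathbf w$ itself and $|S_A|\le k$, so property (H) gives $q(S_A)\le q(A)$. Eqs. (3) and (4) now bound the right side by $2\Delta(\mathbf w)$. ∎

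The depth of the tournament does not appear in Eq. (2), because different steps of the telescoping sum are charged to different blocks.

**Corollary 4.2** *For every $\mathbf w\in\mathcal W$:*

*(a) $P(\mathbf y\notin T_{\mathbf w})\le\tau_k+2\Delta(\mathbf w)$. In particular, for $k=1$, the 0/1 error of $h_{\mathbf w}$ exceeds the Bayes error by at most $2\Delta(\mathbf w)$.*

*(b) For any loss with values in $[0,1]$, a prediction that minimizes expected loss under $P_{\mathbf w}(\cdot\mid T_{\mathbf w})$ has risk at most the Bayes risk plus $2\tau_k+5\Delta(\mathbf w)$.*

**Proof:** Let $S$ attain the maximum in the definition of $\tau_k$. The top block maximizes $q$ among sets of size at most $k$, so

$$1-\tau_k=P(S)\le c\,q(S)+2\Delta\le c\,q(T_{\mathbf w})+2\Delta=P(T_{\mathbf w})+2\Delta .$$

This proves (a).

For (b), the total variation distance between $P$ and $P_{\mathbf w}(\cdot\mid T_{\mathbf w})$ is at most

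$$P(\mathbf y\notin T_{\mathbf w})+\sum_{\mathbf y\in T_{\mathbf w}}\big(P(\mathbf y)-c\,q(\mathbf y)\big)_+ .$$

The sum equals $e^+(T_{\mathbf w})/2\le\Delta/2$, so the distance is at most $\tau_k+\frac52\Delta$. Optimizing under one distribution in place of another costs at most twice their total variation distance. ∎

Part (a) does not require the tail to be small. For per-label Hamming loss on a product space, the prediction in (b) is a weighted vote among the $k$ best outputs at each position.

## 5. Generalization bounds

It remains to find weights with small $\Delta(\mathbf w)$. The function $\mathbf w\mapsto\ell_{\mathbf w}(\mathbf w)$ is generally neither convex nor continuous, and we do not minimize it. We treat the groups as part of the data in an online convex problem. Regret bounds hold for any sequence of convex losses, including losses that depend on the current iterate.

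Below, $\ell_i(\mathbf w)=\ell_{\mathbf w_i}(\mathbf w;\mathbf x^{(i)},\mathbf y^{(i)})$. Expectations are over the sample, the randomness of the algorithm and a new input $\mathbf x$.

### 5.1 Kernels and misspecified models

> 1. Initialize $\mathbf w_1=0$.
> 2. For $i=1,\dots,m$:
>    - List the two groups of $\mathcal G_{\mathbf w_i}(\mathbf x^{(i)})$ that contain $\mathbf y^{(i)}$.
>    - Let $\mathbf w_{i+1}$ be the projection of $\mathbf w_i-\eta\nabla\ell_i(\mathbf w_i)$ onto $\mathcal W$.
> 3. Return $\hat{\mathbf w}$ chosen uniformly from $\mathbf w_1,\dots,\mathbf w_m$.

Figure 1: Tournament gradient descent.

**Theorem 5.1** *Let $\mathcal W$ be a closed convex subset of a Hilbert space with $0\in\mathcal W$, and let $P$ be arbitrary. Run the algorithm in Fig. 1 with $\eta=B/(2R\sqrt m)$. For every $\mathbf w^\circ\in\mathcal W$ with $\|\mathbf w^\circ\|\le B$,*

$$\mathbf E\big[\Delta(\hat{\mathbf w})^2\big]\le8\kappa+\frac{8BR}{\sqrt m},\qquad\text{where }\ \kappa=\mathbf E_{\mathbf x}\,\mathrm{KL}\big(P(\cdot\mid\mathbf x)\,\|\,P_{\mathbf w^\circ}(\cdot\mid\mathbf x)\big).$$

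**Proof:** The losses $\ell_i$ are convex, with gradients of norm at most $2R$. The regret bound for projected gradient descent (Zinkevich, 2003) gives

$$\sum_i[\ell_i(\mathbf w_i)-\ell_i(\mathbf w^\circ)]\le\frac{B^2}{2\eta}+\frac{\eta m(2R)^2}{2}=2BR\sqrt m .$$

The iterate $\mathbf w_i$ is independent of example $i$. By Lemma 3.5(a) and (b), the $i$th term has expectation

$$\mathbf E\big[\mathcal E_{\mathbf w_i}(\mathbf w_i)-\mathcal E_{\mathbf w_i}(\mathbf w^\circ)\big]\ge\mathbf E\big[\mathcal E_{\mathbf w_i}(\mathbf w_i)\big]-2\kappa .$$

Average over $i$ and apply Lemma 3.5(c). ∎

With $k=1$, the expected excess 0/1 error is thus at most $6\,(\kappa+BR/\sqrt m)^{1/2}$. For comparison, Pinsker's inequality gives $\sqrt{2\kappa}$ for exact maximum likelihood with unlimited data.

For AMNs, the projection only sets negative clique weights to zero. The node weights remain linear combinations of node feature vectors, so the node potentials can be kernelized.

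### 5.2 Optimal sample size

Theorem 5.1 is polynomial in $B$. We can make the dependence logarithmic by maintaining a distribution over the weights and forming the groups at its center.

> 1. Let $\pi_1$ be the uniform distribution on $\mathcal W$.
> 2. For $i=1,\dots,m$:
>    - Let $\mathbf w_i$ be the average of $800nm$ independent samples from $\pi_i$.
>    - List the two groups of $\mathcal G_{\mathbf w_i}(\mathbf x^{(i)})$ that contain $\mathbf y^{(i)}$.
>    - Set $\pi_{i+1}(\mathbf w)\propto\pi_i(\mathbf w)\exp\{-\ell_i(\mathbf w)/4\}$.
> 3. Return $\hat{\mathbf w}$ chosen uniformly from $\mathbf w_1,\dots,\mathbf w_m$.

Figure 2: The tournament centroid algorithm.

Each $\pi_i$ is log-concave. Its density is evaluated on the stored groups, so sampling from it needs no further inference.

**Theorem 5.2** *Let $\mathcal W\subset\mathbb R^n$ be a convex body with a membership test. Suppose that it contains a known ball of radius $r$ and lies in the ball of radius $B$ about the origin. If the model is well-specified, the algorithm in Fig. 2 satisfies*

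$$\mathbf E\big[\Delta(\hat{\mathbf w})^2\big]\le\frac{516\,C_m}{m},\qquad C_m=n\ln(1+mBR)+1 .$$

*It can be implemented with the inference calls of Lemma 3.4 for each example, plus a number of arithmetic operations and membership tests polynomial in $n,m,L,K,k,\log(B/r)$ and $\log(1+BR)$.*

**Proof:** See Appendix A. ∎

Combining this with Corollary 4.2 gives our main result.

**Theorem 5.3** *Under the conditions of Theorem 5.2, the algorithm with $k=1$ makes at most $2LK$ inference calls per example and returns weights with*

$$\Pr[h_{\hat{\mathbf w}}(\mathbf x)\ne\mathbf y]\le\Pr[h_{\mathbf w^*}(\mathbf x)\ne\mathbf y]+46\sqrt{C_m/m}.$$

*For general $k$, the list $T_{\hat{\mathbf w}}(\mathbf x)$ misses $\mathbf y$ with probability at most $\mathbf E[\tau_k]+46\sqrt{C_m/m}$. For every loss with values in $[0,1]$, the prediction of Corollary 4.2(b) has expected excess risk at most $2\,\mathbf E[\tau_k]+115\sqrt{C_m/m}$.*

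**Proof:** By Jensen's inequality, $\mathbf E[\Delta(\hat{\mathbf w})]\le23\sqrt{C_m/m}$. Take expectations in Corollary 4.2. ∎

In particular, the Bayes-optimal predictor of a binary AMN can be learned in polynomial time, for every topology and every input distribution.

The rate is optimal up to the logarithm. Already for a single binary label, with inputs among the $n$ coordinate vectors, every learner has worst-case excess error $\Omega(\sqrt{n/m})$ for large $m$ (Devroye et al., 1996, Ch. 14).

Faster rates follow when the mode is well separated. Let $k=1$, and suppose that the most likely output always leads the second by at least $\gamma$ in probability. Then $h_{\hat{\mathbf w}}(\mathbf x)\ne h_{\mathbf w^*}(\mathbf x)$ implies $2\Delta(\hat{\mathbf w})\ge\gamma$. By Theorem 5.2 and Markov's inequality, this has probability $O(C_m/(m\gamma^2))$.

## 6. Lower bounds

### 6.1 Convex losses

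The max-margin program minimizes a fixed convex loss that is evaluated by maximization. We show that no loss of this kind has the calibration property of Sec. 4, even if it may use much stronger inference than Assumption 2.1 provides.

Let $\mathcal Y=\{0,1\}^L$. For a score function $\theta:\mathcal Y\to\mathbb R$, let $P_\theta\propto e^\theta$, and let $h_\theta$ be the lexicographically first maximizer of $\theta$.

A *maximization query* specifies a nonempty set $S\subseteq\mathcal Y$ and an arbitrary function $g:\mathcal Y\to\mathbb R$. It returns the lexicographically first maximizer of $\theta+g$ over $S$, together with its score. Clamped inference, loss-augmented inference, $k$-best inference and evaluation of a single output can all be carried out with such queries.

**Definition 6.1** *A loss $\ell(\theta,\mathbf y)$ is* calibrated *if, for all $\theta$ and $\theta^*$, the quantity*

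$$\mathbf E_{\mathbf y\sim P_{\theta^*}}[\ell(\theta,\mathbf y)-\ell(\theta^*,\mathbf y)]$$

*is nonnegative, and is at least 1 whenever $h_\theta$ has excess 0/1 error at least $1/2$ under $P_{\theta^*}$.*

The constant 1 fixes the scale of the loss. For example, eight times the log-loss is calibrated by Pinsker's inequality, and it is 16-Lipschitz in the maximum norm.

**Theorem 6.2** *Let $\ell$ be calibrated, and convex and $\Lambda$-Lipschitz in $\theta$ for the maximum norm. Suppose that a deterministic algorithm, given $\mathbf y$, computes $\ell(\theta,\mathbf y)$ from at most $Q$ maximization queries, where $Q,\Lambda\ge1$. Then*

$$L\le1+3s\log_2(5\Lambda s),\qquad s=2\ln(2400\,Q\Lambda L).$$

*In particular, if $\Lambda$ is polynomial in $L$, then $Q\ge2^{\Omega(L/\log L)}$.*

**Proof:** See Appendix B. ∎

With few queries, the loss must treat a moderate lead of $\mathbf y$ over its rivals as decisive. Calibration requires it to ignore a small set of rivals that lead $\mathbf y$ by the same amount. Together with convexity, these two facts force the loss to double each time the number of tied outputs grows by a factor polynomial in $Q\Lambda L$.

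The tournament loss is not subject to this bound, since it compares $\mathbf w$ with $\mathbf w^*$ on groups chosen by $\mathbf w$.

### 6.2 Hamming loss

The tail term in Corollary 4.2(b) reflects a difficulty of prediction that is present even when nothing has to be learned.

**Proposition 6.3** *There is a distribution over score functions on which every randomized predictor that accesses the scores through $2^{o(L)}$ clamped inference calls has expected excess per-label Hamming loss at least $1/4-o(1)$.*

**Proof:** Let $L=6t$. A feasible output consists of a bit $b$ repeated $3t$ times, a string $\mathbf a\in\{0,1\}^t$ and a string $\mathbf z\in\{0,1\}^{2t}$, in that order. Choose $(b^*,\mathbf a^*)$ uniformly. The score is

- $0$ if $\mathbf z=0$;
- $-1$ if $\mathbf z\ne0$ and $(b,\mathbf a)=(b^*,\mathbf a^*)$;
- $-L$ otherwise.

Then $b=b^*$ with probability $1-O(2^{-t})$, so the Bayes error on the first $3t$ labels is $o(1)$.

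Break ties lexicographically. The answer to a call is independent of $(b^*,\mathbf a^*)$ unless its prefix spells out that pair. With $Q$ calls, this happens with probability at most $Q2^{-t-1}$. The predictor therefore errs on each of the first $3t$ labels with probability $1/2-o(1)$. Its excess error on each remaining label is nonnegative. ∎

## 7. Related Work

We group earlier work by its relation to the problem, to the loss and to the algorithms.

### 7.1 Estimation from MAP inference

The goal of learning with maximization alone, and the example of AMNs, come from Taskar et al. (n.d.). Liu (2007) and Nowak et al. (2022) study the inconsistency of max-margin losses. Nowak-Vila et al. (2020) restore consistency with a max-min margin, working in a linear embedding of the task loss. For 0/1 loss on joint labelings, that embedding has exponential dimension.

Perturb-and-MAP methods (Papandreou and Yuille, 2011; Hazan and Jaakkola, 2012) and Bethe learning through MAP decoding (Tang et al., 2015) replace the partition function by an approximation. Their objectives need not be minimized at the true parameters. Pseudo-max learning (Sontag et al., 2010) is consistent for noiseless labels under conditions on the input distribution.

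Ramaswamy and Agarwal (2016) and Osokin et al. (2017) establish limits of convex surrogates in terms of dimension and calibration functions. Theorem 6.2 concerns a different resource, the number of inference calls.

### 7.2 Conditional likelihoods on subsets

Conditioning on a subset of outputs to cancel the partition function is classical. It underlies pseudolikelihood (Besag, 1975), the sampling of alternatives in discrete choice (McFadden, 1978), and local scoring rules (Dawid et al., 2012). Lemma 3.5 is an instance of this principle.

With fixed subsets, sample efficiency depends on mixing properties of the model (Koehler et al., 2023). Bounds for recovering the parameters from node conditionals grow exponentially with the strength of the potentials (Klivans and Meka, 2017). Theorem 4.1 shows that subsets chosen by MAP inference need no such condition in order to predict well.

### 7.3 Tournaments and search

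The closest idea to ours is the filter tree of Beygelzimer et al. (2009). It reduces multiclass classification to binary classification by training each node of a tree on the winners of its subtrees. It has a classifier for each node, and its regret bound includes the depth of the tree. Here the tree is exponentially large, and the winners are obtained by inference in one shared model. Grouping each winner with all of its challengers removes the dependence on depth.

Training on competitors produced by the current model is also familiar from beam search (Collins and Roark, 2004; Andor et al., 2016). Those methods compare the observed output with the beam at the point where it drops out.

### 7.4 Online learning

Using a regret bound on losses generated by the learner's own iterates follows Ross et al. (2011). The Hellinger analysis of a tempered posterior follows Zhang (2006). Foster et al. (2018) obtain logarithmic dependence on the norm in logistic regression by averaging predictions over a log-concave posterior. We need a single weight vector in order to run inference. We obtain it from the depth of the centroid, as do Bertsimas and Vempala (2004) and Gilad-Bachrach et al. (2004).

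## 8. Discussion

For well-specified log-linear models with tractable clamped inference, learning the Bayes-optimal predictor for 0/1 loss does not require the partition function. Linearly many MAP computations per example give the optimal worst-case sample size up to a logarithmic factor. This covers binary associative networks of any topology and with potentials of any strength. The price is that the loss must change with the parameters.

The results have three limits. First, the 0/1 guarantee is informative only on inputs where some output has non-negligible probability, although inputs of high entropy may be present and do no harm. Second, for Hamming loss on large networks of high entropy, we obtain no useful bound. Proposition 6.3 shows that such a bound would need more structure than clamped inference. Third, Theorem 6.2 concerns deterministic losses defined on all score functions. It leaves open randomized convex losses, and losses designed for a particular class such as AMNs.

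## Appendix A. Optimal sample size: Proof of Theorem 5.2

We use two published facts about log-concave distributions.

**Theorem A.1 (Lovász and Vempala, 2007)** *Let $\pi$ be a log-concave density with mean $\mu$ and covariance $\Sigma$. If $(\mathbf z-\mu)^\top\Sigma^{-1}(\mathbf z-\mu)\le t^2$, then every closed halfspace containing $\mathbf z$ has probability at least $1/e-t$.*

**Theorem A.2 (Lovász and Vempala, 2006)** *Let $\mathcal W$ be as in Theorem 5.2, and let $F$ be convex and $\lambda$-Lipschitz. One can sample from the density proportional to $e^{-F}$ on $\mathcal W$ to total variation error $\zeta$. The number of operations, membership tests and evaluations of $F$ is polynomial in $n$, $\log(B/r)$, $\log(1+\lambda B)$ and $\log(1/\zeta)$.*

### A.1 The centroid

Call round $i$ *good* if every closed halfspace containing $\mathbf w_i$ has $\pi_i$-probability at least $1/4$.

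For the average $\mathbf z$ of $N=800nm$ exact samples, the quadratic form in Theorem A.1 has expectation $n/N$. By Markov's inequality, it exceeds $1/100$ with probability at most $1/(8m)$. We draw each sample using Theorem A.2 with $\zeta=1/(8mN)$ and $\lambda\le mR/2$, which gives the stated running time. Since $1/e-1/10>1/4$, each round is good with probability at least $1-1/(4m)$. In every round $\mathbf w_i\in\mathcal W$, so inference is available.

**Lemma A.3** *In a good round, for every $\mathbf x$,*

$$\Delta(\mathbf w_i)\le4\,\mathbf E_{\mathbf w\sim\pi_i}\big[\Delta_{\mathbf w_i}(\mathbf w)\big].$$

**Proof:** With the groups fixed,

$$\Delta_{\mathbf w_i}(\mathbf w)=2\sum_G\sum_{\mathbf y\in G}\big(P(\mathbf y)-P(G)P_{\mathbf w}(\mathbf y\mid G)\big)_+ .$$

Let $\varphi(\mathbf w)$ be one term of this sum. Since $P_{\mathbf w}(\mathbf y\mid G)$ is continuous and log-concave in $\mathbf w$, the set $\{\mathbf w:\varphi(\mathbf w)<\varphi(\mathbf w_i)\}$ is open and convex. It does not contain $\mathbf w_i$, so some closed halfspace containing $\mathbf w_i$ is disjoint from it. As $\varphi\ge0$, we get $\mathbf E_{\pi_i}[\varphi]\ge\varphi(\mathbf w_i)/4$. Sum over the terms. ∎

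### A.2 The posterior

Define

$$H_{\mathbf v}(\mathbf w)=\sum_{G\in\mathcal G_{\mathbf v}}P(G)\Big[1-\sum_{\mathbf y\in G}\sqrt{P(\mathbf y\mid G)P_{\mathbf w}(\mathbf y\mid G)}\Big].$$

Any two distributions satisfy

$$\|p-q\|_1^2\le\|\sqrt p-\sqrt q\|_2^2\,\|\sqrt p+\sqrt q\|_2^2\le8\Big(1-\sum\sqrt{pq}\Big).$$

Since $\sum_GP(G)=2$, the Cauchy–Schwarz inequality gives

$$\Delta_{\mathbf v}(\mathbf w)^2\le16\,H_{\mathbf v}(\mathbf w). \tag{5}$$

**Lemma A.4** $\displaystyle\sum_{i=1}^m\mathbf E\,\mathbf E_{\mathbf w\sim\pi_i}\big[H_{\mathbf w_i}(\mathbf w)\big]\le2C_m .$

**Proof:** Let $Z_i=\mathbf E_{\mathbf w\sim\pi_i}\exp\{-[\ell_i(\mathbf w)-\ell_i(\mathbf w^*)]/4\}$. By the update rule,

$$\prod_iZ_i=\mathbf E_{\mathbf w\sim\pi_1}\exp\Big\{-\tfrac14\sum_i[\ell_i(\mathbf w)-\ell_i(\mathbf w^*)]\Big\}.$$

Put $\alpha=1/(1+mBR)$. The set $\mathbf w^*+\alpha(\mathcal W-\mathbf w^*)$ lies in $\mathcal W$ and has $\pi_1$-probability $\alpha^n$. Its points are within $2\alpha B$ of $\mathbf w^*$, and each $\ell_i$ is $2R$-Lipschitz. On this set the exponent is therefore at least $-\alpha mBR\ge-1$. Thus

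$$\sum_i(1-Z_i)\le-\sum_i\ln Z_i\le C_m . \tag{6}$$

Now condition on the earlier examples, on $\mathbf w_1,\dots,\mathbf w_i$ and on $\mathbf x^{(i)}$. The groups are then fixed, and $\mathbf y^{(i)}$ has distribution $P=P_{\mathbf w^*}$. For $j=0,1$, let $G^j(\mathbf y)$ be the group of $\mathcal G^j$ containing $\mathbf y$, and put

$$r_j(\mathbf y)=\frac{P_{\mathbf w}(\mathbf y\mid G^j(\mathbf y))}{P(\mathbf y\mid G^j(\mathbf y))}.$$

The integrand in $Z_i$ is $(r_0r_1)^{1/4}\le(\sqrt{r_0}+\sqrt{r_1})/2$. Each $\mathcal G^j$ is a partition, so

$$\mathbf E_{\mathbf y}\sqrt{r_j(\mathbf y)}=\sum_{G\in\mathcal G^j}P(G)\sum_{\mathbf y\in G}\sqrt{P(\mathbf y\mid G)P_{\mathbf w}(\mathbf y\mid G)} .$$

The conditional expectation of $1-Z_i$ is therefore at least $\frac12\mathbf E_{\mathbf w\sim\pi_i}[H_{\mathbf w_i}(\mathbf w)]$. Take expectations in Eq. (6). ∎

In a good round, Lemma A.3, Jensen's inequality and Eq. (5) give

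$$\Delta(\mathbf w_i)^2\le256\,\mathbf E_{\mathbf w\sim\pi_i}[H_{\mathbf w_i}(\mathbf w)].$$

In every round, $\Delta(\mathbf w_i)\le4$. Averaging over the rounds and applying Lemma A.4,

$$\mathbf E[\Delta(\hat{\mathbf w})^2]\le\frac{512\,C_m}{m}+\frac{16}{4m}\le\frac{516\,C_m}{m}.$$

This proves Theorem 5.2. ∎

## Appendix B. Convex losses: Proof of Theorem 6.2

Put $M=L+s$, $\delta=4Qe^{-s}$ and $\beta=1/100$. Write $\mathbf 1_C$ for the indicator of a set $C\subseteq\mathcal Y$, and let $U_C$ be the uniform distribution on $C$.

All score functions below take values in $[0,3M]$. For a given $\mathbf y$, the losses of any two of them differ by at most $3\Lambda M$. Since $M\le L(1+s)\le2Le^{s/2}$,

$$3\Lambda M\delta\le24\,Q\Lambda L\,e^{-s/2}=\beta .$$

Subtracting a function of $\mathbf y$ from the loss preserves the hypotheses. We may therefore assume that $\ell(M\mathbf 1_{\{\mathbf y\}},\mathbf y)=0$ for every $\mathbf y$.

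Calibration and the bound above imply that, for any distribution $U$ and any two of our score functions $\theta,\theta'$,

$$\|P_\theta-U\|_1\le\delta\quad\Longrightarrow\quad\mathbf E_U\,\ell(\theta,\mathbf y)\le\mathbf E_U\,\ell(\theta',\mathbf y)+\beta . \tag{7}$$

Since $2^Le^{-M}\le e^{-s}$, this applies to $\theta=M\mathbf 1_C$ and $U=U_C$ for every nonempty $C$.

**Lemma B.1** *Suppose that $\theta(\mathbf y)\ge M$, and that $\theta(\mathbf y)\ge\theta(\mathbf y')+s$ for all $\mathbf y'\ne\mathbf y$. Then $\ell(\theta,\mathbf y)\le\beta$.*

**Proof:** Run the algorithm on $(\theta,\mathbf y)$. Let $\theta'$ agree with $\theta$ on $\mathbf y$ and on the at most $Q$ outputs returned by the queries, and let it be zero elsewhere. Lowering the scores of outputs that were never returned changes no answer, so $\ell(\theta',\mathbf y)=\ell(\theta,\mathbf y)$.

Under $P_{\theta'}$, the outputs other than $\mathbf y$ have total probability at most $(Q+1)e^{-s}\le\delta/2$. Eq. (7), with $U$ the point mass at $\mathbf y$, gives $\ell(\theta',\mathbf y)\le\ell(M\mathbf 1_{\{\mathbf y\}},\mathbf y)+\beta=\beta$. ∎

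Let $F(j)$ be the expectation of $\ell(M\mathbf 1_C,\mathbf y)$, where $C$ is a uniformly random set of size $j$ and $\mathbf y$ is uniform in $C$. Put $\rho=\lceil e^{2s}\rceil+1$.

**Lemma B.2** *If $j\ge2$ and $\rho j\le2^L$, then $F(\rho j)\ge2F(j)-4\beta$.*

**Proof:** Choose uniformly a set $C$ of size $\rho j$, a subset $A\subset C$ of size $j-1$, and an output $\mathbf y\in C\setminus A$. For $t=0,1,2$, let

$$\theta_t=M\mathbf 1_C+s\mathbf 1_A+ts\mathbf 1_{\{\mathbf y\}} .$$

*Case $t=0$.* The score $\theta_0$ does not depend on $\mathbf y$. The probability that it assigns outside $C\setminus A$ is at most $e^s/(\rho-1)+e^{-s}\le\delta/2$. We apply Eq. (7) with $U=U_{C\setminus A}$, comparing $\theta_0$ with $M\mathbf 1_C$. After averaging over $A$, the output $\mathbf y$ is uniform in $C$. Hence $\mathbf E\,\ell(\theta_0,\mathbf y)\le F(\rho j)+\beta$.

*Case $t=1$.* The score $\theta_1$ depends only on $C$ and $A'=A\cup\{\mathbf y\}$. The set $A'$ is uniform among sets of size $j$, and given $C$ and $A'$, the output $\mathbf y$ is uniform in $A'$. We apply Eq. (7) with $U=U_{A'}$, comparing $M\mathbf 1_{A'}$ with $\theta_1$. Hence $\mathbf E\,\ell(\theta_1,\mathbf y)\ge F(j)-\beta$.

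*Case $t=2$.* Lemma B.1 gives $\ell(\theta_2,\mathbf y)\le\beta$.

By convexity, $2\ell(\theta_1,\mathbf y)\le\ell(\theta_0,\mathbf y)+\ell(\theta_2,\mathbf y)$. Taking expectations proves the lemma. ∎

To start the recursion, let $C=\{\mathbf a,\mathbf b\}$ with $\mathbf a$ lexicographically first. The score $M\mathbf 1_C$ predicts $\mathbf a$. Under $\theta^*=M\mathbf 1_{\{\mathbf b\}}$, this prediction has excess error at least $1/2$. Since $P_{\theta^*}$ is within $\delta$ of the point mass at $\mathbf b$, calibration gives $\ell(M\mathbf 1_C,\mathbf b)\ge1-\beta$. Eq. (7) gives $\ell(M\mathbf 1_C,\mathbf a)\ge-\beta$. Thus $F(2)\ge1/2-\beta$.

In the other direction, Lemma B.1 applies to $M\mathbf 1_C+s\mathbf 1_{\{\mathbf y\}}$ for every $\mathbf y\in C$. By the Lipschitz property, $F(j)\le\Lambda s+\beta$ for all $j$.

Let $J=\lfloor(L-1)/\log_2\rho\rfloor$. By Lemma B.2, the quantity $F(j)-4\beta$ at least doubles each time $j$ is multiplied by $\rho$. Therefore

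$$0.4\cdot2^J\le F(2\rho^J)-4\beta\le\Lambda s ,$$

so $J+1\le\log_2(5\Lambda s)$. Since $s\ge15$, we have $\log_2\rho\le3s$, and

$$L-1\le(J+1)\log_2\rho\le3s\log_2(5\Lambda s).$$

If $\Lambda$ is polynomial in $L$, this forces $s=\Omega(L/\log L)$, and hence $\ln Q=\Omega(L/\log L)$. ∎

## References

D. Andor, C. Alberti, D. Weiss, A. Severyn, A. Presta, K. Ganchev, S. Petrov, and M. Collins. Globally normalized transition-based neural networks. In *Proc. ACL*, 2016.

D. Bertsimas and S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, 51, 2004.

J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 24, 1975.

A. Beygelzimer, J. Langford, and P. Ravikumar. Error-correcting tournaments. In *Proc. ALT*, 2009.

M. Collins and B. Roark. Incremental parsing with the perceptron algorithm. In *Proc. ACL*, 2004.

A. P. Dawid, S. Lauritzen, and M. Parry. Proper local scoring rules on discrete sample spaces. *Annals of Statistics*, 40, 2012.

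L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

D. J. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: The importance of being improper. In *Proc. COLT*, 2018.

R. Gilad-Bachrach, A. Navot, and N. Tishby. Bayes and Tukey meet at the center point. In *Proc. COLT*, 2004.

L. A. Goldberg and M. Jerrum. The complexity of ferromagnetic Ising with local fields. *Combinatorics, Probability and Computing*, 16, 2007.

T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. In *Proc. ICML*, 2012.

A. Klivans and R. Meka. Learning graphical models using multiplicative weights. In *Proc. FOCS*, 2017.

F. Koehler, A. Heckett, and A. Risteski. Statistical efficiency of score matching: The view from isoperimetry. In *Proc. ICLR*, 2023.

J. Lafferty, A. McCallum, and F. Pereira. Conditional random fields: Probabilistic models for segmenting and labeling sequence data. In *Proc. ICML*, 2001.

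E. L. Lawler. A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science*, 18, 1972.

J. Liu and Y. Yin. Approximating #BIS in $\exp(\tilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.

Y. Liu. Fisher consistency of multicategory support vector machines. In *Proc. AISTATS*, 2007.

L. Lovász and S. Vempala. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. In *Proc. FOCS*, 2006.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30, 2007.

D. McFadden. Modelling the choice of residential location. In *Spatial Interaction Theory and Planning Models*. North-Holland, 1978.

A. Nowak, A. Rudi, and F. Bach. On the consistency of max-margin losses. In *Proc. AISTATS*, 2022.

A. Nowak-Vila, F. Bach, and A. Rudi. Consistent structured prediction with max-min margin Markov networks. In *Proc. ICML*, 2020.

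A. Osokin, F. Bach, and S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. In *Proc. NIPS*, 2017.

G. Papandreou and A. Yuille. Perturb-and-MAP random fields: Using discrete optimization to learn and sample from energy models. In *Proc. ICCV*, 2011.

H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research*, 17, 2016.

S. Ross, G. Gordon, and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. In *Proc. AISTATS*, 2011.

D. Sontag, O. Meshi, T. Jaakkola, and A. Globerson. More data means less inference: A pseudo-max approach to structured learning. In *Proc. NIPS*, 2010.

K. Tang, N. Ruozzi, D. Belanger, and T. Jebara. Bethe learning of conditional random fields via MAP decoding. arXiv:1503.01228, 2015.

B. Taskar, C. Guestrin, V. Chatalbashev, and D. Koller. Max-margin Markov networks. Manuscript, n.d.

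T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34, 2006.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *Proc. ICML*, 2003.
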